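# Rotation Averaging Beyond Cycles: All Graphs with a Closed-Form Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotation averaging is normally solved by iterative search, yet on a cycle graph its global optimum is given by a formula. We determine all graphs with this property, for the chordal cost with unit weights. In SO(3), a connected simple graph has a closed form exactly when each of its blocks is an edge, a cycle, a cycle of length 3, 4, 6 or 8 with one vertex cloned, or a cycle of length 8 with two non-adjacent vertices cloned. On these graphs we find the optimum by radicals for all measurements, including some for which strong duality fails. On every other connected simple graph, no formula built from radicals, elementary functions and antiderivatives gives the optimum, or even the optimal cost, on any open set of measurements. We also obtain the corresponding classification in SO(2).

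## 1. Introduction

Given a connected graph $G$ with a measured relative rotation $\widetilde R_{ij}=\widetilde R_{ji}^\top$ on each edge $i\sim j$, rotation averaging is the problem

$$
\underset{R_1,\dots,R_n\in \mathrm{SO}(p)}{\text{minimize}}\quad\sum_{i\sim j}\big\|\widetilde R_{ij}-R_iR_j^\top\big\|_F^2 . \tag{1}
$$

We consider $p=3$, which arises in 3D reconstruction, and $p=2$, which is phase synchronization. Moreira, Marques and Costeira [1] solve (1) on a cycle by taking an $n$-th root of the error accumulated around it. This raises a question: on which other graphs does a closed form exist?

Since (1) splits at cut vertices, one might expect only the graphs glued together from edges and cycles. There are in fact five more families in SO(3), and they contain blocks with arbitrarily many independent cycles.

**Contribution.** To *clone* a vertex is to replace it by any number of mutually non-adjacent copies with the same neighbours. Firstly, we solve (1) in SO(3) by radicals, for all measurements, on

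- the cycles $C_3$, $C_4$, $C_6$, $C_8$ with one vertex cloned;
- the cycle $C_8$ with two non-adjacent vertices cloned.

This is Theorem 3. Secondly, we prove that a simple graph with any block other than these, an edge or a cycle has no closed form on any open set of measurements, however small the noise (Theorem 16). The smallest such graph is $K_4$. Theorems 2 and 13 give the answer in SO(2), where the list is longer.

## 2. Related work

Spreading the error evenly around a loop goes back at least to Sharp et al. [3]. Moreira et al. [1, 2] derive the optimum, a family of stationary points and the spectrum for cycles. Their optimality proof uses the strong duality theorem of Eriksson et al. [4]. Boumal [5, Appendix A] proves tightness of the semidefinite relaxation on cycles, and expects it to extend to graphs with edge-disjoint cycles. For a single unknown rotation, Hartley et al. [6] discuss closed-form means. Their quaternion mean reappears in Section 4.

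Galois theory was applied to geometric optimization by Bajaj [7], and to minimal problems in vision by Nistér et al. [8] and Duff et al. [9]. Lindberg et al. [10] study the monodromy of the power flow equations, which are close to the case $p=2$. Esterov and Gusev [11] and Esterov [12] classify the sparse polynomial systems with independent generic coefficients that are solvable by radicals. That hypothesis fails for (1), where the weights are fixed and each measurement enters two stationarity equations. From this literature we borrow the strategy of combining primitivity with a simple branch point. We know of no earlier classification for (1).

## 3. Problem statement

Let $Q_{ij}=R_i^\top\widetilde R_{ij}R_j$ be the *residual* of an edge. In both dimensions, (1) amounts to maximizing the *reward*

$$
F(R)=\sum_{i\sim j}\cos\angle(Q_{ij}).
$$

We fix $R_1=I$ and write $F^*$ for the maximum. The problem separates over the *blocks* of $G$, which are its bridges and maximal 2-connected subgraphs. Parallel edges are allowed unless the graph is called simple.

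**Skeleton.** Consider a block that is neither an edge nor a cycle. Two edges are *in series* if they are equal or form an edge cut. Contract all but one edge of each series class, and give the remaining edge $e$ a *length* $\ell_e$ equal to the size of its class. The result is the *skeleton*. It is a loopless 3-edge-connected multigraph without cut vertices. A *side* is the set of edges joining two adjacent vertices, and it is *multiple* if it has at least two edges.

For example, the theta graph $\Theta(\ell_1,\dots,\ell_k)$ consists of $k\ge3$ internally disjoint paths with common ends. Its skeleton has two vertices.

**Closed forms.** Let $K_0$ be the field of complex rational functions of the measurement entries. An analytic function on a nonempty connected open set has a *closed form* if it lies in a tower of function fields $K_{i+1}=K_i(t_i)$, where all first partial derivatives of $t_i$, or all those of $\log t_i$, lie in $K_i$. This allows radicals, exponentials, logarithms, trigonometric functions and their inverses, and antiderivatives.

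We call $G$ *solvable in* SO($p$) if $F^*$ has a closed form on some open set. A closed form for an optimal $R$ gives one for $F^*$.

## 4. Closed forms beyond cycle graphs

Here, solving *by radicals* means producing a finite list of candidates, each given by radicals, that contains a global optimum.

**Paths.** Suppose that $\ell$ residuals must compose to a rotation of angle $\theta\in[0,\pi]$. Their best total reward is

$$
\ell\cos(\theta/\ell). \tag{2}
$$

This is the cycle solution of [1]. To see it directly, note that their angles sum to at least $\theta$, and decrease them until the sum is $\theta$. Any two then sum to at most $\pi$, so replacing both by their mean does not lower the reward.

**Lemma 1.** *For $A,B,C\ge0$, a maximizer of $A\cos x+B\cos y+C\cos(\frac{x+y}2-\delta)$ can be found by solving a quartic.*

*Proof.* Put $x=\xi+\eta$ and $y=\xi-\eta$. The best $\eta$ is $-\arg(Ae^{i\xi}+Be^{-i\xi})$, which leaves

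$$
\sqrt{A^2+B^2+2AB\cos2\xi}+C\cos(\xi-\delta).
$$

Every stationary or non-smooth point satisfies

$$
4A^2B^2\sin^22\xi=C^2\sin^2(\xi-\delta)\,(A^2+B^2+2AB\cos2\xi).
$$

This has degree at most four in $e^{2i\xi}$. If it holds identically, then $AB=0$ or $\sin\delta=0$, and $\xi=\delta$ maximizes both terms. ∎

**Theorem 2.** *In* SO(2), *problem (1) is solved by radicals, for all measurements, on a block whose skeleton has either*

1. *two vertices, with all lengths in $\{\ell,2\ell\}$ or all in $\{\ell,3\ell\}$; or*
2. *three vertices, with all edges on two sides of length $\ell$ and all edges on the third of length $2\ell$.*

*Proof.* The constraints on the residual angles involve only their signed sum over each series class, so each class acts as a path. By (2), an edge $e$ of the skeleton with measured angle $\alpha_e$ and estimated angle $\theta$ earns

$$
\max_{0\le j<\ell_e}\ell_e\cos\frac{\theta-\alpha_e+2\pi j}{\ell_e}.
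$$

Fix the integers $j$. In case 1, the total is a trigonometric polynomial in a multiple $x$ of $\theta$, with frequencies in $\{1,2\}$ or in $\{1,3\}$. Unless it is constant, its stationary points solve an equation of degree at most four in $e^{ix}$, or at most three in $e^{2ix}$, respectively. In case 2, each side sums to one sinusoid and Lemma 1 applies. ∎

**Theorem 3.** *In* SO(3), *problem (1) is solved by radicals, for all measurements, on $C_3,C_4,C_6,C_8$ with one vertex cloned, and on $C_8$ with two non-adjacent vertices cloned.*

*Proof.* Consider $k$ clones with neighbours $u,v$. Let $a_j$ be a unit quaternion of the measurement composed along the path through the $j$-th clone, and let $q$ be one of $R_uR_v^\top$. By (2), these paths earn

$$
2\sum_j|\langle a_j,q\rangle|=\max_{b=\pm a_1\pm\dots\pm a_k}2|\langle b,q\rangle| . \tag{3}
$$

Fix a signed sum $b\neq0$ and put $w=\|b\|$. The clones now act as one virtual edge, with measurement $b/w$ and reward $2w\cos(\theta/2)$ at residual angle $\theta\in[0,\pi]$.

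The graph has become a cycle. Let $E$ be the product of its measurements and $\gamma=\angle(E)$. The residual angles sum to at least $\gamma$, and every reward decreases with its angle. Conversely, any real angles with sum $\gamma$ are realized by rotations about the axis of $E$, with at least the reward given by these formulas. It therefore suffices to maximize over real angles with sum $\gamma$.

With one cloned vertex and $\ell$ ordinary edges, we maximize $2w\cos\frac\theta2+\ell\cos\frac{\gamma-\theta}\ell$. The stationarity condition is

$$
w\sin\frac\theta2=\sin\frac{\gamma-\theta}{\ell}. \tag{4}
$$

| Cycle | $\ell$ | Equation (4) |
|---|---|---|
| $C_3$ | 1 | quartic in $e^{i\theta/2}$ |
| $C_4$ | 2 | quadratic in $e^{i\theta/2}$ |
| $C_6$ | 4 | quartic in $e^{i\theta/4}$ |
| $C_8$ | 6 | cubic in $e^{i\theta/3}$ |

With two cloned vertices in $C_8$, the reward is

$$
2w_1\cos\frac{\theta_1}2+2w_2\cos\frac{\theta_2}2+4\cos\frac{\gamma-\theta_1-\theta_2}4,
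$$

and Lemma 1 applies. Finally, we recover the rotations from the residuals and keep the best choice of signs. ∎

Only $O(k^3)$ sign patterns are needed in (3), one for each region cut out by the hyperplanes $a_j^\perp\subset\mathbb R^4$.

## 5. From closed forms to flows

**Galois groups.** For a tuple $x$ algebraic over a field $K$, write $\mathrm{Gal}(x/K)$ for the Galois group of its normal closure. We call $x$ *solvable over* $K$ if this group is solvable, which means that $x$ is expressible by radicals. Adjoining independent transcendentals to $K$ does not change the group. An algebraic function is *solvable* if it is solvable over the field of its variables.

The next two lemmas are classical; see [13] and [14, Ch. I].

**Lemma 4.** *An algebraic function with a closed form is solvable.*

*Proof.* Suppose that $t_i$ is algebraic of degree $N$ over $K_i$. Depending on its type, either $t_i-\mathrm{Tr}(t_i)/N$ or $t_i^N/\mathrm{Norm}(t_i)$ has zero differential and is constant. Hence each step of the tower is transcendental or cyclic, and replaces the Galois group by a normal subgroup with cyclic quotient. The last term of the derived series survives every step, so it fixes the function. Being normal, it fixes all conjugates, and is trivial. ∎

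**Lemma 5.** *Let $x,\eta,h_1,\dots,h_d$ be algebraic functions of $d+1$ variables, holomorphic near a smooth point of a hypersurface $Y$. Suppose that $\eta\not\equiv0$, that $\eta|_Y=0$, and that the $h_i|_Y$ are algebraically independent. Then $\eta,h$ are algebraically independent, and $\mathrm{Gal}(x|_Y/\mathbb C(h|_Y))$ is a subquotient of $\mathrm{Gal}(x/\mathbb C(\eta,h))$.*

*In particular, a composition of solvable holomorphic germs is solvable.*

*Proof.* A nonzero polynomial in $\eta,h$ is a power of $\eta$ times a function that is nonzero on $Y$. This gives independence. It also shows that the order of vanishing along $Y$ is a valuation on $\mathbb C(\eta,h)$ with residue field $\mathbb C(h|_Y)$. On $\mathbb C(\eta,h,x)$ its residue field contains $x|_Y$. Extend it to the normal closure. The decomposition group then surjects onto the Galois group of the residue extension.

If $f$ and $\psi$ are solvable, so is $f(\psi(t)+\varepsilon)$ as a function of $(t,\varepsilon)$, because the arguments of $f$ are independent. Now set the coordinates of $\varepsilon$ to zero one at a time. ∎

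A map $t\mapsto h(t)$ between spaces of equal dimension is *dominant* if its coordinates are algebraically independent. It is *invertible by radicals* if $t$ is solvable over $\mathbb C(h)$. This property is unaffected by analytic continuation, by constant factors, and by invertible monomial changes of $h$ with rational exponents. If the $h_i$ are homogeneous, not all of degree zero, it passes to the map that their degree-zero monomials define on projective space.

We use two facts about primitive permutation groups [15]. One containing a transposition is symmetric, and one containing a 3-cycle contains the alternating group (Jordan). A solvable one is an affine group over a prime field, with irreducible point stabilizer (Galois).

**Lemma 6.** *Let $r(X)$ be a rational function of degree $N$ whose zeros and poles on $\mathbb P^1$ have signed orders with greatest common divisor 1.*

1. *If there are three such points, then $\mathrm{Gal}(X/\mathbb C(r))=S_N$.*
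2. *Suppose that there are four and that $N\ge5$, with an order $\pm3$ if $N=5$. Suppose that no Möbius involution fixes two of them and swaps two of equal order. Then $r$ is not invertible by radicals.*

The proof is in Section 9.1.

**The flow map.** Define the *torque* $s_{ij}$ of a residual by $[s_{ij}]_\times=(Q_{ij}-Q_{ij}^\top)/2$, and put $c_{ij}=\cos\angle(Q_{ij})$. Unless $Q$ is a half-turn,

$$
Q=I+[s]_\times+\frac{[s]_\times^2}{1+c},\qquad c^2=1-s\cdot s. \tag{5}
$$

For $p=2$ we use $Q=c+is$ instead. Stationarity of $F$ reads $\sum_{j\sim i}s_{ij}=0$. Thus $s$ is a flow with values in $\mathbb R^d$, where $d=\dim\mathrm{SO}(p)$.

Fix a spanning tree and its $\nu$ fundamental loops, based at vertex 1. The products of the measurements along them are the *cycle errors* $E\in\mathrm{SO}(p)^\nu$. They are also the products of the residuals. For a small flow $s$, let $H(s)$ be the tuple of these products, computed from (5) with $c=\sqrt{1-s\cdot s}$. The derivative of $H$ at zero sums a flow around each loop, and is invertible.

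**Lemma 7.** *The following are equivalent:*

1. *$G$ is solvable in* SO($p$);
2. *$H$ is invertible by radicals;*
3. *the optimum is a solvable germ at the noise-free measurements $\widetilde R_{ij}=I$.*

*Proof.* The noise-free optimum is unique and nondegenerate. Nearby, the optimum is therefore unique and analytic, with torques $H^{-1}(E)$. So 2 implies 3, which implies 1.

Assume 1. The problem is semialgebraic. After shrinking the open set, we can choose an optimum that is an analytic algebraic function of the measurements. Its residuals on bridges are $I$.

*There are no half-turns for $p=3$.* Shrink so that the set $B$ of half-turn edges is constant. It contains no cut. Otherwise, right-multiply the rotations on one side of the cut by a uniformly random rotation. This raises the mean trace on each cut edge from $-1$ to $0$ and preserves the other traces. Hence $G-B$ is connected, and the flows vanishing on $B$ have dimension $3(\nu-|B|)$. Half-turns form a surface, so the residuals range over a set of dimension at most $3\nu-|B|$. They determine $E$, which ranges over an open set. Thus $B=\emptyset$.

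For both values of $p$, it follows that $E$ is algebraic over $\mathbb C(s)$. So the $d\nu$ coordinates of $s$ are algebraically independent, and are algebraic over $\mathbb C(E)$.

*Edges in series have equal cosines.* Orient a two-edge cut so that $s_e=s_f\ne0$. If $c_e=-c_f$, the two residuals have a common axis and angles $\theta$ and $\pi-\theta$. Turning one side of the cut about this axis gives angles $\theta-\tau$ and $\pi-\theta+\tau$. These configurations are all optimal, and $\|s_e\|$ varies among them. But the derivative of $F^*$ in $\widetilde R_{ij}$ equals that of $F$ at *every* optimum, and this derivative determines $R_js_{ij}$. This is a contradiction.

*The torques are solvable.* By Lemma 4, $F^*$ is solvable. So are its derivatives, which lie in $K_0(F^*)$. From $R_js_{ij}$, formula (5) gives $R_jQ_{ij}R_j^\top=R_jR_i^\top\widetilde R_{ij}$, and hence all $R_i$ and $s$. The field $K_0$ is purely transcendental over $\mathbb C(E)$, so $s$ is solvable over $\mathbb C(E)$.

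Finally, the polynomials $1-s_e\cdot s_e$, one for each series class of non-bridges, are nonconstant, squarefree and pairwise coprime. All choices of their square roots are therefore Galois conjugate. The map $s\mapsto E$ is thus a conjugate of $H$, which proves 2. ∎

Two consequences follow from Lemma 5 by restricting the germ in item 3. Every block of a solvable graph is solvable. Also, a graph solvable in SO(3) is solvable in SO(2). Indeed, for small measurements about one axis, the unique optimum commutes with all rotations about that axis, so it is planar.

## 6. The remaining graphs have no closed form

### 6.1 One-parameter subgroups of SO(3)

Here $p=2$. The flow map of a block depends only on its skeleton $\Gamma$:

$$
H_C(s)=\prod_e z_e^{\ell_eC_e},\qquad z_e=\sqrt{1-s_e^2}+is_e,
$$

where $C$ runs over a basis of integer flows. Solvability depends only on the ratios of the lengths.

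**Large flows.** Let $\Delta$ be a connected bridgeless subgraph of $\Gamma$. Choose *signed lengths* $\lambda_e=\pm\ell_e$, and define on the flows $t$ of $\Delta$ the monomial map

$$
M_C(t)=\prod_{e\in\Delta}t_e^{\lambda_eC_e}.
$$

A path of $\Delta$ whose inner vertices have degree two acts as one edge, with the sum of the signed lengths.

**Lemma 8.** *If $\Gamma$ is solvable and $M$ is dominant, then both $M$ and the flow map of $\Gamma/\Delta$ are invertible by radicals. In particular, contracting a multiple side preserves solvability.*

*Proof.* Complete a flow basis of $\Delta$ by lifts of a flow basis of $\Gamma/\Delta$, and write $s=t/\varepsilon+s'$ accordingly. As in Lemma 7, the square roots can be chosen independently. For $e\in\Delta$, the two choices give

$$
z_e=\pm(2it_e/\varepsilon)^{\pm1}(1+O(\varepsilon)).
$$

Multiply each $H_C$ by the power of $\varepsilon$ that makes it holomorphic and nonzero at $\varepsilon=0$. Up to constants, the limit consists of $M(t)$ and of the coordinates of $H_{\Gamma/\Delta}(s')$, each multiplied by a monomial in the $t_e$. This map is dominant, so by Lemma 5 it is invertible by radicals.

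The second group of coordinates is algebraically independent over $\mathbb C(t)$, so $t$ is solvable over $\mathbb C(M)$. Likewise $s'$ is solvable over $\mathbb C(t,H_{\Gamma/\Delta})$, and hence over $\mathbb C(H_{\Gamma/\Delta})$.

For the last claim, let $\Delta$ be two parallel edges with positive signs. The remaining edges of that side become loops. Their variables decouple, so they can be discarded. ∎

The next two lemmas are computations, given in Sections 9.2 and 9.3. Call a triple *admissible* if, up to order and scale, it is one of

$$
\begin{gathered}
(1,1,1),\ (1,1,2),\ (1,1,3),\ (1,2,2),\ (1,3,3),\\
(1,5,5),\ (1,7,7),\ (3,5,5),\ (3,5,15),\ (5,7,35).
\end{gathered}\tag{6}
$$

**Lemma 9.** *In a solvable skeleton, take three internally disjoint paths with common ends, and a nonzero signed sum of the lengths along each. The absolute values of these sums form an admissible triple.*

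Let $T(a,b,c,d,e)$ be the triangle whose three sides have edges of lengths $(a,b)$, $(c,d)$ and $(e)$.

**Lemma 10.** *For each of the following graphs, some choice of signs makes $M$ dominant but not invertible by radicals:*

1. *$T(1,1,1,1,1)$, $T(1,2,1,1,1)$ and $T(1,3,2,2,1)$;*
2. *$K_4$ with lengths in $\{1,2\}$, where the edges of length 2 form the empty set, a perfect matching or a triangle.*

By Lemma 8, a solvable skeleton contains none of these, even subdivided or rescaled.

**Lemma 11.** *A solvable skeleton contains no subdivision of $K_4$.*

*Proof.* Regard the six paths of the subdivision as edges. Let $12$ be a shortest one, scaled to length 1. Write $a,b,c,d,f$ for the lengths of $13,23,14,24,34$, with $a\le b$. The triple $(1,a+b,c+d)$ is admissible, so

$$
a+b=c+d=S\in\{2,3,5,7\}.
$$

Suppose that $a<b$. Then $(1,b-a,S)$ is admissible and $b-a\le S-2$. By (6), $(a,b)$ is one of

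$$
(1,2),\quad(\tfrac53,\tfrac{10}3),\quad(\tfrac65,\tfrac95),\quad(\tfrac{14}5,\tfrac{21}5),\quad(\tfrac{15}7,\tfrac{20}7).
$$

The triple $(a,1+b,c+f)$ is also admissible. In the last four cases $(1+b)/a$ equals $\frac{13}5,\frac73,\frac{13}7,\frac95$, and none of these ratios occurs in (6).

Suppose that $a=b>1$. Then $2a\in\{3,5,7\}$, and $2(c+f)$ completes both pairs $(2a,2a\pm2)$ to admissible triples. The completions of $(1,3)$, $(3,5)$, $(5,7)$, $(7,9)$ are $\{\frac35,1,3\}$, $\{5,15\}$, $\{35\}$, $\emptyset$. These sets are disjoint, a contradiction.

Thus the two triangles on any shortest edge both have lengths $(1,1,1)$ or both have lengths $(1,1,2)$. Applying this to $12$ and $13$ leaves

$$
(a,b,c,d,f)\in\{(1,1,1,1,1),\ (1,2,2,1,1),\ (1,2,1,2,2)\}.
$$

Lemma 10 excludes all three. ∎

A *bundle* is a set of parallel paths of equal length. In a skeleton we use the word for a maximal set of parallel edges of equal length.

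**Lemma 12.** *If exactly one bundle of a solvable skeleton is a single edge, doubling that edge preserves solvability.*

*Proof.* For small measured angles $\alpha_j$, a bundle of $m$ edges of length $\ell$ earns $w\ell\cos\frac{\theta-\alpha}\ell$, where $we^{i\alpha/\ell}=\sum_je^{i\alpha_j/\ell}$. Let $\Phi(w,\alpha)$ be the maximum, near $\theta=0$, of the sum of these terms. It is analytic near the connected set $\{w>0,\alpha=0\}$, algebraic in $w$ and $e^{i\alpha}$, and homogeneous in $w$.

If $m\ge2$, measuring $\alpha\pm\ell\beta$ on two edges and $\alpha$ on the others gives $w=m-2+2\cos\beta$. So all weights but one vary freely, and homogeneity frees the last. By Lemmas 5 and 7, $\Phi$ is solvable on an open set, hence throughout its domain. The optimal reward of the doubled skeleton is $\Phi$ composed with solvable functions. ∎

**Theorem 13.** *A connected graph is solvable in* SO(2) *if and only if each block is an edge, a cycle, or one of those in Theorem 2.*

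*Proof.* Sufficiency follows from (2) and Theorem 2. For necessity, let $\Gamma$ be a solvable skeleton.

*Two vertices.* If there are exactly two lengths $x<y$, Lemma 12 lets us assume that $x$ is repeated. Then $(x,x,y)$ is admissible, so $y/x\in\{2,3\}$.

Suppose that there are more lengths. Any three are proportional to $(3,5,15)$ or $(5,7,35)$, so the two smallest determine the third. Hence there are exactly three. We may write $\ell_j=L/d_j$, where the $d_j$ take the values $1,D-2,D$ and $D\in\{5,7\}$.

Introduce a new variable $\zeta$ and put $a_j=z_j\zeta^{-d_j}$. The coordinates of $H$ are monomials in the $a_j$. So the $z_j$ and $\zeta$ are solvable over $\mathbb C(a)$, and the $a_j$ are independent by counting dimensions. With $X=\zeta^2$, flow conservation reads

$$
\sum_j\Big(a_jX^{(D+d_j)/2}-a_j^{-1}X^{(D-d_j)/2}\Big)=0.
$$

For $d_j<D$, the Newton polygon at $a_j=\infty$ gives a Galois element with two cycles, of lengths $(D\pm d_j)/2$. The cycle types are $(4,1),(3,2)$ for $D=5$, and $(6,1),(4,3)$ for $D=7$. The group is therefore transitive of prime degree and contains a transposition or a 3-cycle. It is not solvable, a contradiction.

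*Three vertices.* At least two sides are multiple. Suppose that one side has lengths $a<b$. Choose edges of lengths $c,d$ on another multiple side, and one of length $e$ on the third. Contracting the second side gives $b/a\in\{2,3\}$ and $e\in\{a,b\}$. Admissibility of $(a,b,e+c)$ and $(a,b,e+d)$ then forces $e=a$ and $c=d=b-a$. This gives $T(1,2,1,1,1)$ or $T(1,3,2,2,1)$, contrary to Lemma 10.

So each side has a single length, say $x\le y\le z$. By Lemma 12 we may assume that all sides are multiple. Contractions give $y,z\in\{x,2x,3x\}$, and admissibility of $(x,x,y+z)$ gives $y+z\le3x$. Lemma 10 excludes $(x,x,x)$, leaving $(x,x,2x)$.

*Four or more vertices.* A simple graph of minimum degree at least three contains a subdivision of $K_4$ [16]. By Lemma 11, some vertex of $\Gamma$ thus has only two neighbours. One of its sides is multiple, and contracting that side gives a smaller solvable skeleton. We may therefore assume that there are four vertices. The underlying simple graph is then $C_4$ or $K_4$ minus an edge.

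For $C_4$, three sides are multiple. Contracting each in turn shows that every side has a single length. Call these lengths $x,y,z$, and call the fourth $e$. Every pair from $x,y,z$ must be $\{e,2e\}$ or $\{e/2,e/2\}$, which forces $x=y=z=e/2$. But then $(x,x,y+z+e)$ is proportional to $(1,1,4)$, which is not admissible.

For $K_4$ minus an edge, each of the two vertices of degree two has a multiple side. Contract these sides in turn. This shows that the other three sides share one length $\ell$, and that these two have length $2\ell$. Deleting the diagonal leaves a subgraph with the monomial map of $T(2\ell,2\ell,2\ell,2\ell,2\ell)$, contrary to Lemma 10. ∎

### 6.2 Optimization in SO(3)

It remains to decide which blocks of Theorem 2 stay solvable when the measurements have different axes.

**Three arms.** Suppose that $G$ is the union of three internally disjoint *arms* from $u$ to $v$, each a chain of bundles. Let $L_j$ be the length of a path through arm $j$. For $t\in\mathbb C^3$ put

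$$
P=t_1+t_2+t_3,\qquad x_j=P-2t_j,\qquad
\Psi_j(t)=t_j^{L_j-2}\,\frac{P\,x_1x_2x_3}{x_j^2}. \tag{7}
$$

**Lemma 14.** *If $G$ is solvable in* SO(3) *and $\Psi$ is dominant, then $\Psi$ is invertible by radicals. The same holds with $L_3$ reduced by two, provided that $L_3>2$ and arm 3 contains a bundle of at least two paths of length two.*

*Proof.* On the edges of arm $j$ at $u$, put the rotation with unit quaternion $a_j$, close to 1. Put $I$ elsewhere. Let $q$ represent $R_uR_v^\top$, and let $\varphi_j$ be the spherical distance from $q$ to $a_j$.

As in Theorem 3, the best reward of arm $j$ depends only on $\varphi_j$. Every bundle of the arm transmits the same total torque $\sigma_j$, so

$$
\varphi_j=\frac12\sum\ell\arcsin\frac{\sigma_j}{m}. \tag{8}
$$

The sum is over the bundles of the arm, each with $m$ paths of length $\ell$.

At the optimum, the three tangent vectors at $q$ that point towards the $a_j$ and have lengths $\sigma_j$ sum to zero. The spherical law of cosines gives

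$$
g_{12}:=\langle a_1,a_2\rangle=\cos\varphi_1\cos\varphi_2+\sin\varphi_1\sin\varphi_2\,\frac{\sigma_3^2-\sigma_1^2-\sigma_2^2}{2\sigma_1\sigma_2},
$$

and similarly for $g_{13}$ and $g_{23}$. Every small $\sigma$ satisfying the strict triangle inequalities arises in this way, with linearly independent $a_j$. A Cholesky factorization produces such $a_j$ from $g$ by square roots. Moreover, $\sigma_j$ is the norm of the total torque of arm $j$ at $u$. By Lemmas 5 and 7, the map $\sigma\mapsto g$ is invertible by radicals.

Put $\sigma=t/\varepsilon$, and continue each $\sigma_j$ to infinity along the negative imaginary axis. Then $e^{i\varphi_j}$ is asymptotic to a nonzero constant times $\sigma_j^{L_j/2}$. So $\varepsilon^{(L_1+L_2)/2}g_{12}$ is holomorphic at $\varepsilon=0$, where it equals a nonzero constant times

$$
t_1^{L_1/2-1}\,t_2^{L_2/2-1}\,P\,x_3 .
$$

The monomial $g_{12}g_{13}/g_{23}$ and its permutations turn these limits into (7). Lemma 5 gives the first claim.

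For the second, multiply the measurements of two paths of the given bundle by the quaternions $\cos\beta\pm\mathbf i\sin\beta$. By (3), this replaces its $m$ in (8) by a free parameter $w=m-2+2\cos\beta$. Now $\sigma$ is solvable over $\mathbb C(w,g)$. Take the same limit with $w=\varepsilon^{-2}$. The bundle contributes $\arcsin(\varepsilon t_3)$ to (8), and drops out. ∎

**Lemma 15.** *Let $L_1=L_2=L\ge3$ and $L/L_3\in\{\frac13,\frac12,1,2,3\}$. Unless all three lengths equal 4, the map $\Psi$ is dominant and not invertible by radicals.*

The proof is in Section 9.4.

**Theorem 16.** *A connected simple graph is solvable in* SO(3) *if and only if each block is an edge, a cycle, or one of those in Theorem 3.*

*Proof.* Sufficiency follows from (2) and Theorem 3. Conversely, a solvable block other than an edge or a cycle is one of those in Theorem 2, by Theorem 13.

Two 2-connected graphs with the same cycles differ by twists at two-vertex cuts [17]. Hence a block whose skeleton has two vertices is a theta graph. If the skeleton has three vertices, the block is a ring with one bundle for each multiple side. The edges of a non-multiple side, if there is one, are placed between the bundles.

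*Rings with sides $\ell,\ell,2\ell$.* A side of length $\ell$ is multiple, so $\ell\ge2$ by simplicity.

If $\ell\ge3$, split that bundle into two arms and let the rest of the ring be the third. The lengths $(\ell,\ell,3\ell)$ contradict Lemmas 14 and 15.

If $\ell=2$ and the long side is multiple, split the long side instead. The second part of Lemma 14 gives the lengths $(4,4,2)$, again a contradiction. What remains is $C_8$ with two non-adjacent vertices cloned.

*Theta graphs.* If at most one path has length other than 2, the block is $\Theta(2,\dots,2,\ell)$ with $\ell\in\{1,2,4,6\}$. This is $C_{\ell+2}$ with one vertex cloned.

Otherwise some length $L\ne2$ is repeated, and $L\ge3$ by simplicity. If a second length occurs, split the paths of length $L$ into two arms and let the others form the third. If not, split the paths into three arms. Lemmas 14 and 15 exclude everything except $\Theta(4,\dots,4)$.

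*The graph $\Theta(4,\dots,4)$.* Let the arms have $m_1,m_2,m_3$ paths, and use the measurements of Lemma 14. Then

$$
F^*=4\max_q\sum_jm_j\cos(\varphi_j/2),
$$

with $q$ on the 2-sphere spanned by the $a_j$. Identify this sphere with $\mathbb{CP}^1$. Then $\cos(\varphi_j/2)=|\langle\alpha_j,\psi\rangle|$ for unit vectors $\alpha_j,\psi\in\mathbb C^2$. Write each modulus as a maximum over a phase, and maximize over $\psi$ first. This gives

$$
(F^*/4)^2=\sum_jm_j^2+2\max_\theta\sum_{j<k}m_jm_k\,\mathrm{Re}\big(e^{i(\theta_k-\theta_j)}\langle\alpha_j,\alpha_k\rangle\big). \tag{9}
$$

Let $B$ be a generic Hermitian $3\times3$ matrix with zero diagonal, whose other entries are close to one small positive number. Its least eigenvalue $\mu<0$ is a root of a cubic. The matrix $I-B/\mu$ is the Gram matrix of three nearby unit vectors $\alpha_j\in\mathbb C^2$, which are obtained from $B$ by radicals.

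If the block were solvable, (9) would therefore give a closed form for

$$
\max_\theta\sum_{j<k}\mathrm{Re}\big(m_jm_kB_{jk}e^{i(\theta_k-\theta_j)}\big)
$$

on an open set of $B$. Each coefficient $m_jm_kB_{jk}$ is a sum of two unit complex numbers. So this is the optimal reward in SO(2) of the triangle with all edges doubled, on an open set of its measurements. That contradicts Theorem 13. ∎

## 7. Examples

Theorems 13 and 16 give the following answers.

| Graph | Closed form in SO(2) | Closed form in SO(3) |
|---|---|---|
| $K_4$ minus an edge | yes | yes |
| $K_4$ | no | no |
| $K_{2,k}$ | yes | yes |
| $\Theta(2,2,3)$, $\Theta(2,2,5)$ | no | no |
| $\Theta(2,2,4)$, $\Theta(2,2,6)$ | yes | yes |
| The $2\times3$ grid, $\Theta(1,3,3)$ | yes | no |

On $K_{2,k}$ the solution is especially simple. By (3), the optimal $q$ is the longest signed sum of the $a_j$, normalized.

Take $k=4$ and $(a_j)=(1,\mathbf i,\mathbf j,\mathbf k)$, with the corresponding rotations $A_j$ on the edges at $u$ and $I$ on the edges at $v$. The optimum has $\sum\operatorname{tr}Q_{ij}=16$. The semidefinite relaxation [4] allows wider matrices with orthonormal rows, such as

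$$
R_u=[\,I\ \ 0\,],\qquad R_v=[\,0\ \ I\,],\qquad R_j=[\,A_j^\top\ \ I\,]/\sqrt2 .
$$

These attain $12\sqrt2>16$. Theorem 3 thus solves instances that the duality certificate used for cycles cannot certify.

## 8. Conclusion

We have classified the simple graphs on which unweighted chordal rotation averaging has a closed form, in SO(2) and in SO(3). Whenever a formula exists on one open set of measurements, radicals solve the problem for all measurements. The negative result concerns formulas. It does not limit numerical methods, and it does not exclude formulas on lower-dimensional sets of measurements.

## 9. Appendix

### 9.1 Proof of Lemma 6

If the group is imprimitive, Lüroth's theorem gives $r=A\circ B$ with both degrees at least two. The condition on the greatest common divisor forces $A$ to have $j\ge3$ distinct zeros and poles. By Riemann–Hurwitz, these have at least $(j-2)\deg B+2$ preimages under $B$.

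This is impossible in case 1. In case 2 it forces $j=3$ and $\deg B=2$, with $B$ branched over two of the three points. The deck involution of $B$ is then of the excluded kind. So the group is primitive.

The total ramification of $r$ over $\mathbb C\setminus\{0\}$ is 1 in case 1 and 2 in case 2. In case 1 the group contains a transposition, so it is $S_N$. In case 2 it contains a transposition, a 3-cycle or a double transposition. Jordan's theorem settles the first two.

In the third, suppose that the group is solvable, hence affine. The $N-4$ fixed points form an affine subspace, so $N-4$ divides the prime power $N$. Thus $N\in\{5,8\}$. For $N=5$, the order $\pm3$ gives an element of order divisible by 3, whereas $|\mathrm{AGL}_1(\mathbb F_5)|=20$. For $N=8$, a solvable irreducible subgroup of $\mathrm{GL}_3(\mathbb F_2)$ has order 7 or 21, so no involution fixes a point. ∎

### 9.2 Proof of Lemma 9

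Let $\lambda_j$ be the signed sums. We may change their signs independently. The flows satisfy $t_1+t_2+t_3=0$, and $M=(t_1^{\lambda_1}/t_3^{\lambda_3},\,t_2^{\lambda_2}/t_3^{\lambda_3})$.

If the numbers $d_j=1/\lambda_j$ are distinct, then $M$ is dominant, with degree-zero monomial

$$
t_1^{d_2-d_3}\,t_2^{d_3-d_1}\,t_3^{d_1-d_2}.
$$

Scale the exponents to coprime integers. By Lemmas 6 and 8, the degree is at most four. This means that the two gaps between the sorted $d_j$ are in ratio $1{:}1$, $1{:}2$ or $1{:}3$, in either order.

If the $|d_j|$ are $x,x,y$ with $x\ne y$, use $(x,-x,y)$. For $y>x$ we get $y/x\in\{\frac53,2,3,5,7\}$. For $y<x$ we get $x/y\in\{2,3\}$.

If they are $x>y>z$, scale so that $y-z=1$, and put $\tau=x-y$.

- The choice $(x,y,z)$ gives $\tau\in\{\frac13,\frac12,1,2,3\}$.
- The choice $(x,-y,-z)$ gives $m:=x+z\in\{2,3\}$. Since $m-\tau=y+z>1$, we have $\tau\le1$.
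- The choice $(x,y,-z)$ then gives $(m-\tau)/\tau\in\{2,3\}$.

Hence $(m,\tau)$ is $(2,\frac12)$ or $(3,1)$, and $(x,y,z)$ is proportional to $(7,5,1)$ or $(5,3,1)$. Taking reciprocals gives (6). ∎

### 9.3 Proof of Lemma 10

In each case we restrict $M$ by Lemma 5 until a nonconstant function of one variable remains. This also proves dominance.

**Triangles.** Let the flows on the five edges be $x,x',y,y',s$, with $x+x'=y+y'=s$. The coordinates of $M$ are

$$
M_1=x^{\lambda_1}x'^{-\lambda_2},\qquad M_2=y^{\lambda_3}y'^{-\lambda_4},\qquad M_3=x^{\lambda_1}y^{\lambda_3}s^{\lambda_5}.
$$

We take $\lambda_4=-\lambda_3$, so that $M_2$ is a power of $yy'=y(s-y)$. We use $x',M_1,M_3$ as local coordinates and fix $M_1=1$.

For $\lambda=(1,-1,1,-1,1)$, fix $M_3=\kappa=16/(3\sqrt3)$. Then

$$
yy'=\frac{\kappa\,[(1+x^2)^2-\kappa x]}{x(1+x^2)^2}.
$$

This has degree five. Its only multiple zero is the double zero $1/\sqrt3$. The group has prime degree and contains a transposition, so it is $S_5$.

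For $\lambda=(1,-2,1,-1,1)$, fix $M_3=1$ and put $X=x'^3$. Then

$$
(yy')^3=\frac{X^2(1+2X)^3}{(1+X)^6}.
$$

The orders, including infinity, are $(2,3,-6,1)$, and Lemma 6 applies.

For $\lambda=(1,3,2,-2,-1)$, fix $M_3=1$ and put $X=x'y$. Then $X^2=1+x'^2$ and

$$
yy'=\frac{X^2(X^3-X-1)}{X^2-1}.
$$

This has degree five, with one double zero and three simple zeros. Its group is $S_5$.

**$K_4$ with no long edges or a long matching.** Write the flows as

$$
s_{23}=r,\quad s_{13}=x,\quad s_{24}=y,\quad s_{12}=r+y,\quad s_{34}=r+x,\quad s_{41}=r+x+y.
$$

Let $23$ and $41$ have length $\delta\in\{1,2\}$, and take all signs positive. Then

$$
\begin{aligned}
M_r&=r^\delta(r+x)(r+y)(r+x+y)^\delta,\\
M_x&=x(r+x)(r+x+y)^\delta,\\
M_y&=y(r+y)(r+x+y)^\delta .
\end{aligned}
$$

Restrict to $x=y$, with $\eta=M_x-M_y$. The degree-zero monomials for $\delta=1$ and $\delta=2$ are, respectively,

$$
\frac{M_r^3}{M_x^4}=\frac{r^3(r+x)^2}{(r+2x)\,x^4},\qquad
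\frac{M_r^2}{M_x^3}=\frac{r^4(r+x)}{(r+2x)^2x^3}.
$$

Lemma 6 applies to both.

**$K_4$ with a long triangle.** Let the triangle carry flows $x,y,z$, with signed lengths $2,2,-2$. The other edges carry $y-z$, $z-x$, $x-y$, with signed length 1. Then

$$
M_x=\frac{x^2(x-y)}{z-x},\qquad M_y=\frac{y^2(y-z)}{x-y},\qquad M_xM_yM_z=(xy/z)^2 .
$$

Put $k=xy/z$ and $m=M_x/k$, and use $x,k,m$ as coordinates. Elimination gives

$$
y=\frac{x^2+mk}{x+m},\qquad M_y=-\frac{(x^2+mk)^3}{km\,(x+m)^2}.
$$

At $m=2$ and $k=-\frac12$ this is $(x^2-1)^3/(x+2)^2$, with orders $(3,3,-2,-4)$. The involution fixing $-2$ and $\infty$ does not swap $\pm1$, so Lemma 6 applies. ∎

### 9.4 Proof of Lemma 15

Put $\rho=L/L_3$ and restrict to $t_1=t_2$, with $\eta=\Psi_1-\Psi_2$. There

$$
\Psi_1/\Psi_3^{\rho}=t_1^{L-2}\,t_3^{-L}\,(2t_1+t_3)^{1-\rho}\,(2t_1-t_3)^{1+\rho}.
$$

This is nonconstant, so $\Psi$ is dominant. Scaling the exponents to coprime integers gives the following degrees.

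| $\rho$ | Orders, up to scale | Degree |
|---|---|---|
| $1$ | $(L-2,-L,2)$ | $L$ for odd $L$, else $L/2$ |
| $2$ | $(L-2,-L,-1,3)$ | $L+1$ |
| $3$ | $(L-2,-L,-2,4)$ | $L+2$ for odd $L$, else $L/2+1$ |
| $1/2$ | $(2L-4,-2L,1,3)$ | $2L$ |
| $1/3$ | $(3L-6,-3L,2,4)$ | $3L$ for odd $L$, else $3L/2$ |

Here $L$ is even when $\rho=2$, and divisible by three when $\rho=3$. In the last four rows, except for the lengths $(6,6,2)$, the orders are distinct and the degree is at least five. When it equals five, an order $\pm3$ occurs. Apart from $(4,4,4)$, Lemma 6 therefore leaves only $(L,L,L)$ with $L\in\{3,6,8\}$, and $(6,6,2)$.

**Equal lengths 3, 6, 8.** Put $\xi_j=1/x_j$. Pass to projective space, taking square roots if $L$ is even. Then $\Psi$ becomes

$$
\Phi=\big[\xi_1^a(\xi_2+\xi_3)^b:\ \xi_2^a(\xi_1+\xi_3)^b:\ \xi_3^a(\xi_1+\xi_2)^b\big],
$$

with $(a,b)=(3,1),(3,2),(4,3)$ respectively. Its base points are the three coordinate points.

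At $[1:0:0]$, the generic curves $\Phi_1=\kappa\Phi_2$ and $\Phi_3=\kappa'\Phi_2$ have the coprime tangent cones $(\xi_2+\xi_3)^b$ and $\xi_3^a-\kappa'\xi_2^a$. They meet there with multiplicity $ab$, and by symmetry the same holds at the other two base points. By Bézout's theorem, $\Phi$ has degree

$$
N=(a+b)^2-3ab=7,\ 7,\ 13 .
$$

These are primes. A solvable Galois group would lie in $\mathrm{AGL}_1(\mathbb F_N)$, whose subquotients of order prime to $N$ are cyclic. But on $\xi_1=\xi_2$ the function $\Phi_1/\Phi_3$ has orders $(b,-a,a-b)$. By Lemmas 5 and 6, $S_3$ or $S_4$ is a subquotient, a contradiction.

**Lengths $(6,6,2)$.** Set $(x_1,x_2,x_3)=(x,y,1)$. Up to a constant, the square roots of $\Psi_1/\Psi_3^3$ and $\Psi_2/\Psi_3^3$ are

$$
h_1=\frac{(1+y)^2}{Px^2y},\qquad h_2=\frac{(1+x)^2}{Pxy^2},\qquad P=1+x+y .
$$

Restrict to the curve $h_1+h_2=0$ and put $X=x+y$. On this curve $xy=X(1+X)^2/(3X+4)$, and

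$$
h_1h_2=\frac{(X+2)^4(3X+4)}{X^3(X+1)^6}.
$$

This function has degree nine, and its monodromy at zero has cycle type $(4,4,1)$. That permutation leaves no three-element set invariant, so its fixed point lies in no block of size three. The group is therefore primitive.

The total ramification over $\mathbb C\setminus\{0\}$ is three. The function has a negative critical value on $(-1,0)$, between two poles. It has a positive one on $(-\infty,-2)$, between two zeros. Hence some critical value has ramification exactly one. The group contains a transposition and equals $S_9$. Lemma 5 completes the proof. ∎
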